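# The Optimal Noise in Negative Sampling Follows a Three-Quarters Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Models over a large vocabulary are often trained by contrasting observed words with noise words. Since word2vec, the standard noise has been the word frequency raised to the power 3/4, an exponent found by trial. Here we derive this exponent from a minimax principle. For log-linear models with bounded features and bounded word vectors, in unrestricted dimension, we compute the asymptotic worst-case risk of Noise-Contrastive Estimation (NCE), constant included, as a function of the noise. We then prove that no algorithm with the same number of model evaluations does better, however it chooses its negatives. The optimal noise solves a quartic equation. Its exponent lies between 2/3 and 3/4 for every vocabulary and every noise-data ratio, and tends to 3/4 as the number of negatives grows. We also find the optimal noise proportion and the optimal subsampling of frequent words.

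## 1 Introduction

Normalizing a probabilistic model can cost far more than evaluating it. Noise-Contrastive Estimation (Gutmann and Hyvärinen, 2012) avoids that cost by training a classifier to tell data from noise. It is widely used for large vocabularies (Mnih and Teh, 2012), often in the simplified form called negative sampling.

The user has to choose the noise. Mikolov et al. (2013) reported that drawing a word of frequency $p_w$ with probability proportional to $p_w^{3/4}$ outperformed both unigram and uniform noise, for NCE as well as for negative sampling. That rule became a default.

Chehab, Gramfort and Hyvärinen (2022) proposed replacing such heuristics by an optimization: fix the number of points processed, and minimize the statistical error over the noise. They showed that the data distribution is generally not the best noise. Their analysis keeps the dimension fixed while the sample grows. For a vocabulary it suggests the exponent 1/2, as we explain in Section 3.1, so it does not account for the best-known heuristic. It also leaves open whether a different algorithm could make better use of the budget.

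We address both questions for models controlled by their norm, with no bound on the dimension. Our claims are:

1. NCE with weight decay is asymptotically minimax, constant included, among all algorithms with the same budget. These include adaptive and adversarial choices of negatives.
2. The optimal noise is a flattened version of the word frequencies. Its exponent always lies between 2/3 and 3/4, and tends to 3/4 in the all-noise limit.
3. The saving over unigram noise is unbounded as the vocabulary grows.

Section 2 sets up the model and reviews earlier work. Section 3 states the results, and Section 4 describes their limits. All proofs are in the Supplementary Material.

**Notation.** Words $w\in\{1,\dots,V\}$ have known frequencies $p_w>0$ and noise probabilities $q_w$. The expected numbers of data and noise points are $T_d$ and $T_n$, and $\nu=T_n/T_d$. We write $\sigma$ for the logistic function and $\|\cdot\|$ for the norm of $\ell^2$.

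## 2 Background

### 2.1 Definition of NCE over a vocabulary

An observation is a pair of a context $x$ and a word $w$. The context space carries a known reference distribution $P$, from which we can sample. The data distribution is

$$
p_d(dx,w)=p_w\,r_w(x)\,P(dx),\qquad r_w(x)=\exp\big(\langle v_w,\phi(x,w)\rangle+f(x,w)\big),
$$

where $\int r_w\,dP=1$. The word vectors $v_w\in\ell^2$ are unknown. The features $\phi(x,w)\in\ell^2$ and the offset $f(x,w)\in[-\infty,\infty)$ come from a fixed black box, such as a frozen network.

The skip-gram model with fixed context vectors is a special case. There $f=0$, the features depend only on $x$, the distribution $P$ is the context marginal, and $\log r_w$ is the pointwise mutual information.

Fix $R>0$ and $B>1$. The class $\mathcal M$ consists of all such models, on all context spaces, that satisfy

$$
\|\phi(x,w)\|\le1,\qquad \|v_w\|\le R,\qquad r_w(x)\le B .
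$$

For each word, NCE draws positive contexts from $r_wP$, with label $y=1$, and negative contexts from $P$, with label $y=0$. We take the two sample sizes to be independent Poisson variables with means $n_w$ and $m_w$. In the usual setting, $n_w=T_dp_w$ and $m_w=T_nq_w$. With logits

$$
\ell_i(u)=\langle u,\phi(x_i,w)\rangle+f(x_i,w)+\log(n_w/m_w),
$$

the estimator is

$$
\hat v_w=\arg\min_u\ \sum_i\Big[\log\big(1+e^{\ell_i(u)}\big)-y_i\ell_i(u)\Big]+\frac{\lambda_w}{2}\|u\|^2. \tag{1}
$$

Points with $f=-\infty$ are dropped. The fitted ratio is capped at the known bound:
$$
\hat r_w=\min\{B,\exp(\langle\hat v_w,\phi\rangle+f)\}.
$$

### 2.2 Asymptotic analysis

We measure the error by

$$
\mathcal D=2\sum_wp_w\int\big(\sqrt{\hat r_w}-\sqrt{r_w}\big)^2\,dP .
$$

This is the squared Hellinger distance, scaled to agree with the Kullback–Leibler (KL) divergence to second order.

As in Chehab et al. (2022), each processed point costs one unit. A **learner** knows $p$, $R$, $B$ and $P$, and takes steps of two kinds.

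- In a *data step* for $w$, it receives a fresh $x\sim r_wP$ together with $\phi(x,w)$ and $f(x,w)$.
- In a *noise step* for $w$, it chooses any $x$ and receives $\phi(x,w)$ and $f(x,w)$.

Its choices may be random and may depend on everything seen so far. All other computation is free. It outputs arbitrary functions $g_w\ge0$, and its fitted ratio is $\hat r_w=g_w(\phi,f)$. This covers other losses, in-batch negatives, hard-negative mining and learned noise generators, each charged for the evaluations it makes.

A **budget** is a compact convex set $\mathcal C\subset[0,\infty)^{2V}$ containing a point with positive coordinates. A learner *respects* $T\mathcal C$ if, for every model in $\mathcal M$, its expected step counts $(n_w,m_w)_w$ lie in $T\mathcal C$. The *standard budget* is

$$
n_w=T_dp_w,\qquad \sum_wm_w\le T_n,
$$

with $T=T_d+T_n$ and $\nu$ fixed. We let $T\to\infty$ with $p$, $R$, $B$ and $\mathcal C$ fixed. The worst case is taken separately for each $T$, so the dimension may grow with $T$.

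### 2.3 Previous work

In fixed dimension, Gutmann and Hyvärinen (2012) computed the asymptotic variance of NCE. Uehara et al. (2018) showed that the logistic loss is optimal within a family of losses for a given noise, and Ma and Collins (2018) treated conditional models. Chehab et al. (2022, 2023) optimized the noise in limiting regimes and concluded that the gain over data noise can be modest. Ryu et al. (2024) gave finite-sample upper bounds. Using criteria based on gradients, Bamler and Mandt (2020) argued for noise close to the data, and Olmin et al. (2024) for noise close to the model.

On the exponent itself, Levy et al. (2015) explained that flattening reduces the bias of pointwise mutual information towards rare words. The closest work is by Yang et al. (2020). They computed the variance of a single fitted score and argued for a sublinear power, without determining it. We know of no earlier optimality theorem that yields 3/4.

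Our tools have standard sources:

- Dimension-free rates of order $T^{-1/2}$ are classical for bounded linear predictors (see Shamir, 2015).
- Exact minimax constants in Gaussian models go back to Pinsker (1980), and Dicker (2016) proved the asymptotic minimaxity of ridge regression over spheres.
- Our upper bound uses stability (Bousquet and Elisseeff, 2002) and the self-concordance of the logistic loss (Bach, 2010).
- Our lower bound uses the van Trees inequality (Gill and Levit, 1995), as Belitser and Levit (1995) do for Pinsker's theorem.
- Treating an uncomputed integral as a statistical unknown follows Kong et al. (2003).

## 3 Optimizing noise in NCE

### 3.1 Where the exponent comes from

We begin with a heuristic, which the proofs do not use. In the all-noise limit, Chehab et al. (2022) find that the KL-optimal noise is the data density multiplied by the norm of the whitened Fisher score. If word $w$ has $d_w$ parameters of its own, the mean square of that norm given $w$ is $d_w/p_w$. This suggests

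$$
q_w\propto\sqrt{p_w\,d_w}.
$$

With the same dimension for every word, the exponent is 1/2.

Under a norm constraint, frequent words support more parameters than rare ones. Suppose the features are spread over $d$ directions. Ignoring them costs about $R^2/d$, while fitting them from $n_w$ examples costs about $d/n_w$. The hardest case balances the two costs, so $d_w\approx R\sqrt{n_w}$. Then $d_w\propto\sqrt{p_w}$, and $q_w\propto p_w^{3/4}$.

### 3.2 Theory

Define the effective sample size and the risk functional by

$$
h(n,m)=\Big(\frac1n+\frac Bm\Big)^{-1},\qquad \Phi(n,m)=\frac R4\sum_w\frac{p_w}{\sqrt{h(n_w,m_w)}},
$$

with $h=0$ if either argument is zero.

**Theorem 1 (exact minimax risk).**

*(a) Let $(n_w,m_w)_w$ be $T$ times a fixed positive vector. Then NCE with $\lambda_w=\sqrt{h(n_w,m_w)}/R$ satisfies*
$$
\sup_{\mathcal M}\mathbb E\,\mathcal D=(1+o(1))\,\Phi(n,m).
$$

*(b) For every budget $\mathcal C$,*
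$$
\inf_{\text{learners respecting }T\mathcal C}\ \sup_{\mathcal M}\mathbb E\,\mathcal D=(1+o(1))\min_{T\mathcal C}\Phi .
$$

In particular, the worst-case risk of NCE with noise $q$ is asymptotically

$$
\frac{R}{4\sqrt{T_d}}\,F(q,\nu),\qquad F(q,\nu)=\sum_w\sqrt{p_w}\,\sqrt{1+\frac{Bp_w}{\nu q_w}} . \tag{2}
$$

By part (b), minimizing (2) over $q$ optimizes over all learners.

**Theorem 2 (three-quarters law).** *Under the standard budget, the optimal noise $q^*$ is the unique probability vector such that*

$$
(q_w^*)^3\,(\nu q_w^*+Bp_w)=c\,p_w^3\qquad\text{for all }w, \tag{3}
$$

*for some $c>0$. Whenever $p_w>p_{w'}$,*

$$
\Big(\frac{p_w}{p_{w'}}\Big)^{2/3}<\frac{q^*_w}{q^*_{w'}}<\Big(\frac{p_w}{p_{w'}}\Big)^{3/4}.
$$

*In the all-noise and all-data limits,*

$$
\lim_{\nu\to\infty}q_w^*=\frac{p_w^{3/4}}{\sum_{w'}p_{w'}^{3/4}},\qquad \lim_{\nu\to0}q_w^*=\frac{p_w^{2/3}}{\sum_{w'}p_{w'}^{2/3}} .
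$$

Neither exponent depends on $R$, $B$ or the frequencies. Along the curve (3), the local exponent is

$$
\frac{d\log q}{d\log p}=\frac{3-\rho}{4-\rho},\qquad \rho=\frac{Bp}{Bp+\nu q}. \tag{4}
$$

It already exceeds 0.739 for a word that receives $5B$ negatives per occurrence.

The plain word2vec rule also has a guarantee at every noise-data ratio.

**Corollary 1.** *Let $q_w\propto p_w^{3/4}$, and put $\kappa=\sum_wp_w^{1/2}\big/\big(\sum_wp_w^{3/4}\big)^2$. Then for every $\nu>0$,*
$$
F(q,\nu)\le F(p,\kappa\nu).
$$
*Moreover $\kappa\ge1$, with equality only for uniform $p$.*

So unigram noise needs at least $\kappa$ times as many negatives to match the 3/4 rule. Consider Zipf frequencies $p_w\propto w^{-\zeta}$ and let $V$ grow. Then $\kappa\sim(\log V)/8$ if $\zeta=1$, and $\kappa\asymp V^{\zeta-1}$ if $1<\zeta<4/3$.

### 3.3 Shared context vectors

The upper bound in Theorem 1 covers features shared by all words, but the lower bound uses features that depend on the word. For shared features, the exponent depends on their spectrum. We compute it in a Gaussian model.

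Identify a context with its vector $x$. Let $P=\bigotimes_{j\ge1}\mathcal N(\mu_j,j^{-\alpha})$, where $\alpha>0$ is known and $\mu\in\ell^2$ is now unknown. The contexts of word $w$ have law proportional to $e^{\langle v_w,x\rangle}P(dx)$, with $\|v_w\|\le R$. The KL loss is

$$
\tfrac12\sum_wp_w\sum_jj^{-\alpha}(\hat v_{wj}-v_{wj})^2 .
$$

Call an estimator *sparse* if it computes each $\hat v_w$ from that word's own $\lceil T_dp_w\rceil$ positives and $\lceil T_nq_w\rceil$ negatives, as negative sampling does.

**Theorem 3.** *Let $\gamma=\alpha/(\alpha+1)$. For fixed positive $q$ and $\nu$, the minimax risk of sparse estimators is*

$$
(1+o(1))\,C_{\alpha,R}\sum_wp_w\Big(\frac1{T_dp_w}+\frac1{T_nq_w}\Big)^{\gamma}
$$

*for a constant $C_{\alpha,R}>0$. As $\nu\to\infty$, the optimal noise tends to*
$$
q_w\propto p_w^{(\alpha+2)/(2\alpha+2)}.
$$
*For $\alpha=1$, the optimal noise is given at every $\nu$ by (3) with $B=1$.*

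A Zipf spectrum $1/j$ therefore gives the same three-quarters law. This spectrum marks the boundary of context vectors with finite norm. As $\alpha\to\infty$, the exponent returns to the finite-dimensional value 1/2.

### 3.4 Optimizing noise proportion

We return to the class $\mathcal M$ and fix only the total cost $T=T_d+T_n$.

**Theorem 4.**

*(a) Suppose the data keep their natural frequencies, so that $n_w=T_dp_w$. Then the optimal noise and ratio satisfy (3) and*
$$
(\nu^*)^2=\frac{B}{\sum_w(q_w^*)^2/p_w}\le B,
$$
*with equality only for uniform $p$.*

*(b) Suppose the learner may also choose how often to process each word. Then the optimum is $n_w\propto p_w^{2/3}$ and $m_w=\sqrt B\,n_w$. The minimax risk is*
$$
(1+o(1))\,\frac{R\,(1+\sqrt B)}{4\sqrt T}\Big(\sum_wp_w^{2/3}\Big)^{3/2}.
$$

Part (a) separates two effects. Strong association between words and contexts calls for more noise, while unequal frequencies call for less. For nonuniform $p$ and $B$ close to one, the optimal proportion is below 50%. Chehab et al. (2022) observed the same direction numerically in their examples.

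Part (b) justifies subsampling frequent words when data are abundant. Natural frequencies with unigram noise, even at their best ratio, need a budget larger by the factor $(\sum_wp_w^{1/2})^2/(\sum_wp_w^{2/3})^3$. For Zipf frequencies with $1<\zeta<3/2$, this factor is of order $V^{\zeta-1}$.

## 4 Discussion

The common exponents belong to one family. If a word's error decays as the power $-\gamma$ of its effective sample size, the all-noise exponent is $1-\gamma/2$ (Section C). The parametric rate $\gamma=1$ gives 1/2. Unigram noise corresponds to the limit $\gamma\to0$. The dimension-free rate $\gamma=1/2$ gives 3/4.

The results have several limits.

- **Fixed features.** Word2vec also learns its context vectors. We do not analyze that joint problem, so the theorems do not establish why the rule succeeds on real corpora.
- **Worst case.** On a particular model, hard negatives or another exponent may do better. The best empirical exponent does vary between domains (Caselles-Dupré et al., 2018).
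- **The hard models.** The lower bound does not require $P$ to be the context marginal, and it uses the offset to obtain the exact dependence on $B$. If $f\equiv0$ is imposed, the same proof gives the lower bound with $B$ replaced by 1.
- **Rare words.** Every word's count tends to infinity in our analysis. Statements about growing $V$ concern the limiting constants.

## 5 Conclusion

We determined the minimax risk of norm-bounded log-linear models under a budget of model evaluations, and showed that NCE with weight decay attains it. The optimal noise has an exponent between 2/3 and 3/4. With many negatives, it converges to the rule used by word2vec.

---

# Supplementary Material

Section A proves the upper bound in Theorem 1(a), and Section B proves the lower bound in Theorem 1(b). These two bounds imply the whole theorem. The upper bound in (b) follows by running NCE at a minimizer of $\Phi$. The lower bound in (a) follows by taking $\mathcal C$ to be a single point.

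## A Risk of NCE: Proof

Fix a word and drop its index. Constants $c,C>0$ and all error terms depend only on $R$, $B$, $n/T$ and $m/T$. The quantities $n$, $m$ and $h=h(n,m)$ are of order $T$, and $\lambda=\sqrt h/R$ is of order $\sqrt T$. With $D=2\int(\sqrt{\hat r}-\sqrt r)^2dP$, we must show that

$$
\mathbb ED\le\frac{1+o(1)}{4\lambda}.
$$

We use throughout that $|\sigma''|\le\sigma'$, and hence that $e^{-|s|}\le\sigma'(t+s)/\sigma'(t)\le e^{|s|}$.

**Step 1: pass to the training points.** Where $r=0$ we also have $\hat r=0$, so we ignore such contexts. The pooled contexts $x_1,\dots,x_N$ form a Poisson process of intensity $(nr+m)P$. Given these contexts, the labels are independent Bernoulli variables with means

$$
\pi_i=\sigma(\ell_i)=n r_i a_i,\qquad\text{where } r_i=r(x_i),\quad a_i=\frac1{nr_i+m},\quad \ell_i=\ell_i(v).
$$

Since $r_i\le B$, we have $1-\pi_i\ge h/n\ge c$. Write $\phi_i=\phi(x_i)$ and define

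$$
\Gamma_i(t)=\sqrt{\min(B,r_ie^{t})}-\sqrt{r_i},\qquad S=2\sum_ia_i\,\Gamma_i\big(\langle\hat v-v,\phi_i\rangle\big)^2 .
$$

Each $\Gamma_i$ is bounded by $\sqrt B$ in absolute value and is $(\sqrt B/2)$-Lipschitz.

Let $\hat v^{-i}$ be the estimator computed without point $i$. The Mecke formula for Poisson processes gives

$$
\mathbb ED=2\,\mathbb E\sum_ia_i\,\Gamma_i\big(\langle\hat v^{-i}-v,\phi_i\rangle\big)^2,\qquad \mathbb E\sum_ia_i\le1 .
$$

The objective (1) is $\lambda$-strongly convex and each loss term is 1-Lipschitz. Hence $\|\hat v-\hat v^{-i}\|\le1/\lambda$. Minkowski's inequality then gives $\sqrt{\mathbb ED}\le\sqrt{\mathbb ES}+C/\lambda$, so it suffices to bound $\mathbb ES$.

We always have $S\le2BN/m$. The event $N>2(n+m)$ therefore contributes an exponentially small amount. From now on we condition on contexts with $N\le2(n+m)$.

**Step 2: bias.** Let $v^\circ$ minimize (1) with each $y_i$ replaced by $\pi_i$. Put $b_i=\langle v^\circ-v,\phi_i\rangle$. The first-order condition is

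$$
\sum_i\big(\sigma(\ell_i+b_i)-\pi_i\big)\phi_i+\lambda v^\circ=0. \tag{5}
$$

Taking the inner product with $v^\circ-v$ gives

$$
\sum_i\big(\sigma(\ell_i+b_i)-\pi_i\big)b_i=\lambda\Big(\frac{\|v\|^2}4-\Big\|v^\circ-\frac v2\Big\|^2\Big)\le\frac{\lambda R^2}4. \tag{6}
$$

Every term on the left is nonnegative. Therefore $\|v^\circ-v\|\le R$, and $|b_i|\le R$.

Let $r_i'=\min(B,r_ie^{b_i})$. The number $\log(r_i'/r_i)$ lies between $0$ and $b_i$. So the $i$-th term of (6) is at least

$$
\Big(\frac{nr_i'}{nr_i'+m}-\frac{nr_i}{nr_i+m}\Big)\log\frac{r_i'}{r_i}
=a_i\,\frac{nm}{nr_i'+m}\,(r_i'-r_i)\log\frac{r_i'}{r_i}
\ \ge\ 4h\,a_i\,\Gamma_i(b_i)^2 .
$$

The last step uses $r_i'\le B$ and $(s-t)\log(s/t)\ge4(\sqrt s-\sqrt t)^2$. Since $h=\lambda^2R^2$, we obtain

$$
2\sum_ia_i\Gamma_i(b_i)^2\le\frac1{8\lambda}. \tag{7}
$$

The $i$-th term of (6) is also at least $c\,\pi_ib_i^2$. By Cauchy–Schwarz,

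$$
\sum_i\pi_i|b_i|\le C\sqrt{T\lambda}=o(T). \tag{8}
$$

**Step 3: variance.** Define

$$
\omega_i=\sigma'(\ell_i+b_i),\qquad H=\sum_i\omega_i\,\phi_i\otimes\phi_i,\qquad A=(H+\lambda)^{-1},
$$
$$
u=A\sum_k(y_k-\pi_k)\phi_k,\qquad z_i=\langle u,\phi_i\rangle .
$$

Since $|b_i|\le R$, we have $c\,\pi_i\le\omega_i\le C\pi_i$ and $\pi_i(1-\pi_i)\le\omega_i(1+C|b_i|)$.

The inequality $t/(t+\lambda)^2\le1/(4\lambda)$ gives, for every $i$,

$$
\sum_k\omega_k\langle\phi_k,A\phi_i\rangle^2=\langle\phi_i,AHA\phi_i\rangle\le\frac1{4\lambda}. \tag{9}
$$

Each $z_i$ is centered, and
$$
\mathbb Ez_i^2=\sum_k\pi_k(1-\pi_k)\langle\phi_k,A\phi_i\rangle^2\le C/\lambda.
$$
Apply (9) in each of the two indices, and then (8):

$$
\sum_i\pi_i\,\mathbb Ez_i^2\le\frac{\sum_i\pi_i}{4\lambda}+C\sum_k\pi_k|b_k|\sum_i\omega_i\langle\phi_k,A\phi_i\rangle^2\le\frac{\sum_i\pi_i+o(T)}{4\lambda}. \tag{10}
$$

The independent summands of $z_i$ are bounded by $1/\lambda$. By Bernstein's inequality, the event

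$$
G=\{\max_i|z_i|\le T^{-1/5}\}
$$

fails with probability at most $CT\exp(-cT^{1/10})$.

**Step 4: add bias and variance.** We claim that for $|z|\le1$,

$$
\Gamma_i(b_i+z)^2\le\Gamma_i(b_i)^2+k_iz+\frac{r_i}4z^2\big(1+C|b_i|+C|z|\big), \tag{11}
$$

where $k_i$ does not depend on $z$ and $|k_i|\le C$.

If $r_ie^{b_i}\le B$, then $\Gamma_i(t)^2\le r_i(e^{t/2}-1)^2$ for all $t$, with equality at $t=b_i$. The second derivative of $(e^{t/2}-1)^2$ is $\frac12+O(|t|)$ on $[-R-1,R+1]$. Taylor's formula gives (11).

If $r_ie^{b_i}>B$, then $b_i>0$, and we take $k_i=0$. When $b_i+z\ge0$, we have $0\le\Gamma_i(b_i+z)\le\Gamma_i(b_i)$. Otherwise $z<b_i+z<0$, so $|\Gamma_i(b_i+z)|\le\sqrt{r_i}\,|z|/2$. This proves the claim.

Let $\tilde S=2\sum_ia_i\Gamma_i(b_i+z_i)^2$, and take expectations in (11) on $G$. The linear terms are negligible, because $\mathbb Ez_i=0$, $|z_i|\le N/\lambda$, and $G^c$ has superpolynomially small probability. Using $a_ir_i=\pi_i/n$, the bound $\mathbb Ez_i^2\le C/\lambda$, and (7), (8) and (10), we get

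$$
\mathbb E[\tilde S\,\mathbf 1_G]\le\frac1{8\lambda}\Big(1+\frac{\sum_i\pi_i}{n}+o(1)\Big). \tag{12}
$$

**Step 5: the linearization error.** It remains to compare $\hat v$ with $v^\circ+u$. We work on $G$. By (5) and the definition of $u$, the gradient of (1) at $v^\circ+u$ equals $\sum_ie_i\phi_i$, where

$$
e_i=\sigma(\ell_i+b_i+z_i)-\sigma(\ell_i+b_i)-\omega_iz_i,\qquad |e_i|\le2\omega_iz_i^2 .
$$

Put $\delta=\hat v-v^\circ-u$, $\delta_i=\langle\delta,\phi_i\rangle$ and $\tilde\ell_i=\ell_i+b_i+z_i$. The gradient vanishes at $\hat v$, so

$$
\sum_i\big(\sigma(\tilde\ell_i+\delta_i)-\sigma(\tilde\ell_i)\big)\delta_i+\lambda\|\delta\|^2=-\sum_ie_i\delta_i .
$$

Write $\psi(t)=\min(t^2,|t|)$. The $i$-th term on the left is at least
$$
\sigma'(\tilde\ell_i)\,|\delta_i|\,(1-e^{-|\delta_i|})\ge\omega_i\psi(\delta_i)/6.
$$
For large $T$, treating $|\delta_i|\le1$ and $|\delta_i|>1$ separately gives
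$$
|e_i\delta_i|\le\omega_i\psi(\delta_i)/12+12\,\omega_iz_i^4.
$$
Therefore

$$
\frac1{12}\sum_i\omega_i\psi(\delta_i)+\lambda\|\delta\|^2\le12\sum_i\omega_iz_i^4\le CT^{1/5}.
$$

In particular $\|\delta\|\le1$ for large $T$, so $\psi(\delta_i)=\delta_i^2$. On $[-R-2,R+2]$, the function $\Gamma_i$ is $C\sqrt{r_i}$-Lipschitz. Hence, on $G$,

$$
\big(\sqrt S-\sqrt{\tilde S}\big)^2\le\frac Cn\sum_i\pi_i\delta_i^2\le CT^{-4/5}=o(1/\lambda).
$$

Off $G$ we have $S\le C$. Thus the right side of (12) also bounds $\mathbb ES$. Averaging over the contexts and using $\mathbb E\sum_i\pi_i=n$ gives $\mathbb ES\le(1+o(1))/(4\lambda)$. Summing over words with weights $p_w$ completes the proof. ∎

## B Optimality among All Learners: Proof

We build a random model in which the mean feature of each word can only be learned by paying for evaluations.

Let $(n^*,m^*)$ minimize $\Phi$ over $T\mathcal C$. By homogeneity, we may take it to be $T$ times a fixed positive vector. Put
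$$
h_w^*=h(n_w^*,m_w^*),\qquad d_w=\lceil R\sqrt{h_w^*}\rceil\asymp\sqrt T .
$$

**Step 1: the prior.** Fix $\epsilon\in(0,1/2)$ and $B_0\in[1,B)$. Choose a random variable $U$ with a smooth, compactly supported density, such that $\mathbb EU^2<1-\epsilon^2$ and its Fisher information satisfies $\iota\le1+2\epsilon^2$. A smoothly truncated Gaussian of variance slightly below $1-\epsilon^2$ has these properties.

The construction is independent across words, so we drop the index $w$. For $j\le d$, set

$$
\theta_j=Rd^{-1/2}U_j,\qquad \eta_j=d^{-1/4}U_j',
$$

using independent copies of $U$.

Let $P$ be uniform on $M$ contexts. Give each pair $(x,w)$ an independent *mark* with law

$$
Q^-(j,s)=\frac{1+s\eta_j}{2dB_0}\quad(j\le d,\ s=\pm1),\qquad Q^-(\varnothing)=1-\frac1{B_0}.
$$

The mark $\varnothing$ has $\phi=0$ and $f=-\infty$. In an orthonormal basis $\mathbf e_0,\mathbf e_1,\dots$, the mark $(j,s)$ has

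$$
\phi=\epsilon\,\mathbf e_0+s\sqrt{1-\epsilon^2}\,\mathbf e_j,\qquad f=\log B_0 .
$$

Let $\hat Z$ be the average over contexts of $B_0e^{s\theta_j}$, counting $\varnothing$ as zero. Define

$$
v=-\frac{\log\hat Z}{\epsilon}\,\mathbf e_0+\sum_j\frac{\theta_j}{\sqrt{1-\epsilon^2}}\,\mathbf e_j .
$$

Then $r=B_0e^{s\theta_j}/\hat Z$ on the mark $(j,s)$, and $\int r\,dP=1$.

For each $T$ we take $M$ as large as needed. As $M\to\infty$, the mark frequencies converge to $Q^-$, and $\hat Z$ converges to

$$
Z=\frac1d\sum_j(\cosh\theta_j+\eta_j\sinh\theta_j)=1+o(1).
$$

Call the model *good* if it lies in $\mathcal M$ and every mark frequency is within a factor $1\pm1/T$ of its probability. Hoeffding's inequality for $\sum_jU_j^2$, together with $B_0<B$, shows that the model is good with probability at least $1-Ce^{-c\sqrt T}$ once $M$ is large. The event $\hat Z=0$ is part of this exceptional event, and we define the model arbitrarily there.

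**Step 2: evaluations return independent marks.** Stop the learner after $L=\lceil T^2\rceil$ steps. By Markov's inequality, this changes its output with probability $o(1)$.

Draw $L$ data contexts for each word in advance. Compare their joint law with the marks to a second law, under which:

- the data contexts are uniform;
- their marks have law
$$
Q^+(j,s)=\frac{(1+s\eta_j)\,e^{s\theta_j}}{2dZ};
$$
- all other marks have law $Q^-$.

When the data contexts are distinct, the density of the first law relative to the second is $\prod_w(Z_w/\hat Z_w)^L$. This tends to one in probability as $M\to\infty$. Under the second law, a collision between data contexts, or a noise step that hits a data context not yet requested, has probability $O(L^2/M)$.

Up to a total variation error that vanishes as $M\to\infty$, uniformly over learners, we may therefore use the following *ideal experiment*. Each data step returns a fresh mark from $Q^+$. Each noise step at a new pair returns a fresh mark from $Q^-$.

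Let $\bar n_w$ and $\bar m_w$ be the expected step counts in the ideal experiment, averaged over the prior. The counts are bounded by $L$, models that are not good are exponentially rare, and $\mathcal C$ is convex. So $(\bar n,\bar m)$ is coordinatewise at most a point of $T\mathcal C$ plus $o(1)$.

**Step 3: reduce to estimating $\theta$.** Let $g(j,s)$ be the learner's fitted ratio on the mark $(j,s)$. Put

$$
t_j=\frac{\sqrt{g(j,1)}-\sqrt{g(j,-1)}}{\sqrt{B_0}},\qquad \theta_j'=\frac{2\sinh(\theta_j/2)}{\sqrt{\hat Z}} .
$$

On a good model, each mark $(j,s)$ has mass $(1+o(1))/(2dB_0)$, and $\theta_j'=(1+o(1))\theta_j$. Applying $a^2+b^2\ge(a-b)^2/2$ to the two signs gives

$$
2\int(\sqrt{\hat r}-\sqrt r)^2dP\ge\frac{1-o(1)}{2d}\sum_j(t_j-\theta_j')^2 .
$$

Let $\hat\theta_j$ be $t_j$ clipped to an interval $[-C/\sqrt d,C/\sqrt d]$ that contains $\theta_j$ and $\theta_j'$ on every good model. The last expression is then at least

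$$
\frac1{2d}\sum_j(\hat\theta_j-\theta_j)^2-o(1/d). \tag{13}
$$

The quantity (13) is always $O(1/d)$. Events of probability $o(1)$ therefore change its expectation by $o(1/d)$, and we may evaluate that expectation in the ideal experiment.

**Step 4: the information bound.** Fix a word and a coordinate $j$. Consider the derivative $\partial=\partial_{\theta_j}+\beta\,\partial_{\eta_j}$, where $\beta\in[-1,0]$ is a constant.

For a mark $(k,s)$ from $Q^+$, the score $\partial\log Q^+$ is the centered version of

$$
s\,\mathbf 1\{k=j\}\Big(1+\frac{\beta}{1+s\eta_j}\Big).
$$

Its variance is at most $((1+\beta)^2+o(1))/d$. For a mark from $Q^-$, the score is $\beta s\,\mathbf 1\{k=j\}/(1+s\eta_j)$, with variance at most $(\beta^2+o(1))/(B_0d)$.

The learner's choices contribute likelihood factors that do not depend on the parameters. The score of the whole transcript is thus a sum of at most $L$ martingale differences. Its second moment, averaged over the prior, is at most

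$$
\frac{\bar n(1+\beta)^2+\bar m\beta^2/B_0+o(T)}{d}.
$$

Choose $\beta=-\bar n/(\bar n+\bar m/B_0)$, or $\beta=0$ if both counts vanish. The first two terms of the numerator then sum to
$$
\Big(\frac1{\bar n}+\frac{B_0}{\bar m}\Big)^{-1}\le\frac B{B_0}\,h(\bar n,\bar m).
$$

The prior score is orthogonal to the transcript score. Its second moment is $\iota d/R^2+\beta^2\iota\sqrt d$.

Integration by parts gives
$$
\mathbb E\big[(\hat\theta_j-\theta_j)\,\partial\log(\text{prior}\times\text{likelihood})\big]=1.
$$
Cauchy–Schwarz now yields the van Trees bound

$$
\mathbb E(\hat\theta_j-\theta_j)^2\ge\frac{1-o(1)}{(B/B_0)\,h(\bar n,\bar m)/d+\iota d/R^2}.
$$

Substitute this into (13) and sum over words. The function $h$ is Lipschitz and nondecreasing, so Step 2 gives

$$
\sup_{\mathcal M}\mathbb E\mathcal D\ge\frac{1-o(1)}{\max(B/B_0,\iota)}\,\min_{T\mathcal C}\Psi,\qquad
\Psi(n,m)=\frac R2\sum_w\frac{p_w\sqrt{h_w^*}}{h(n_w,m_w)+h_w^*}.
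$$

**Step 5: no reallocation helps.** The function $h$ is concave, so $\Psi$ is convex. The two functions

$$
t\mapsto\frac{\sqrt{h^*}}{2(t+h^*)}\qquad\text{and}\qquad t\mapsto\frac1{4\sqrt t}
$$

have the same value and derivative at $t=h^*$. Hence $\Psi$ and $\Phi$ have the same value and gradient at $(n^*,m^*)$.

That point satisfies the first-order optimality condition for $\Phi$ on $T\mathcal C$. It therefore also minimizes $\Psi$, and $\min\Psi=\min\Phi$. Letting $\epsilon\to0$ and $B_0\to B$ after $T\to\infty$ proves the lower bound. ∎

Taking $B_0=1$ gives $f\equiv0$. Running the argument with 1 in place of $B$ in the definition of $h$ then proves the statement about zero offsets in Section 4.

## C Optimal Noise and Noise Proportion: Proofs

**A general exponent.** For $\gamma\in(0,1]$ and $B>0$, consider

$$
F_\gamma(q)=\sum_wp_w\Big(\frac1{p_w}+\frac B{\nu q_w}\Big)^\gamma .
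$$

Each term is a negative power of a strictly increasing concave function of $q_w$. It is therefore strictly convex, and it diverges as $q_w\to0$. So $F_\gamma$ has a unique minimizer on the simplex, and this minimizer is interior.

With $t=Bp/(\nu q)$, the Lagrange condition says that all pairs $(p_w,q_w)$ lie on one curve

$$
q^2(1+t)^{1-\gamma}=c'\,p^{2-\gamma}. \tag{14}
$$

The left side increases from $0$ to $\infty$ with $q$. Hence (14) defines $q$ as a smooth function of $p$.

Let $E=d\log q/d\log p$ and $\rho=t/(1+t)\in(0,1)$. Differentiating (14) gives $2E+(1-\gamma)\rho(1-E)=2-\gamma$, that is,

$$
E=1-\frac{\gamma}{2-(1-\gamma)\rho}. \tag{15}
$$

Thus $1/(1+\gamma)\le E\le1-\gamma/2$, with strict inequalities if $\gamma<1$.

Integrating (15) bounds the ratios $q_w/q_{w'}$ uniformly in $\nu$. So $q$ stays bounded away from zero along the part of the curve between the smallest and largest frequencies. On that part, $\rho\to0$ uniformly as $\nu\to\infty$, and $\rho\to1$ uniformly as $\nu\to0$. The limiting noises are therefore proportional to $p^{1-\gamma/2}$ and $p^{1/(1+\gamma)}$, respectively.

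**Proof of Theorem 2.** Take $\gamma=1/2$. Squaring (14) gives (3), and (15) becomes (4). The ratio bounds and the two limits follow from the preceding argument. ∎

**Proof of Corollary 1.** Let $W=\sum_w\sqrt{p_w}$ and $t_w=Bp_w/(\nu q_w)$. For $q\propto p^{3/4}$,

$$
\frac1W\sum_w\sqrt{p_w}\,t_w=\frac{B}{\kappa\nu}.
$$

Jensen's inequality gives $F(q,\nu)\le W\sqrt{1+B/(\kappa\nu)}=F(p,\kappa\nu)$. The statement about $\kappa$ is Cauchy–Schwarz applied to $p^{3/4}=p^{1/2}p^{1/4}$. ∎

The Zipf estimates in Section 3 follow from $\sum_{w\le V}w^{-s}\sim V^{1-s}/(1-s)$ for $s<1$.

**Proof of Theorem 4.** Both constraints define budgets, so Theorem 1 reduces each problem to minimizing $\Phi$.

(a) We minimize $\sqrt{1+\nu}\,F(q,\nu)$. This diverges as $\nu\to0$, as $\nu\to\infty$, and as any $q_w\to0$. The minimum is therefore interior.

Put $a_w=\sqrt{p_w/(1+t_w)}$. Stationarity in $q$ and in $\nu$ gives, respectively,

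$$
q_w=\frac{a_wt_w}{\sum_{w'}a_{w'}t_{w'}},\qquad \nu\sum_wa_w=\sum_wa_wt_w .
$$

Combining the two,
$$
\frac1\nu=\sum_w\frac{q_w}{t_w}=\frac\nu B\sum_w\frac{q_w^2}{p_w},
$$
which is the stated formula. Finally, $\sum_wq_w^2/p_w\ge1$, with equality only if $q=p$. By Theorem 2, this happens only for uniform $p$.

(b) For a fixed total $n_w+m_w=\tau_w$, the quantity $1/n_w+B/m_w$ has minimum $(1+\sqrt B)^2/\tau_w$, attained at $m_w=\sqrt B\,n_w$. Minimizing the convex function $\sum_wp_w\tau_w^{-1/2}$ subject to $\sum_w\tau_w=T$ gives $\tau_w\propto p_w^{2/3}$ and the stated value. ∎

## D Shared Context Vectors: Proof

We use Pinsker's (1980) theorem in the following form. Suppose $Y_j=\theta_j+\varepsilon\xi_j$, with independent standard Gaussian $\xi_j$. Then the minimax squared error over $\{\sum_jj^\alpha\theta_j^2\le R^2\}$ is
$$
(2C_{\alpha,R}+o(1))\,\varepsilon^{2\alpha/(\alpha+1)}\qquad\text{as }\varepsilon\to0,
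$$
for a constant $C_{\alpha,R}>0$.

**Upper bound.** Fix a word with $n$ positives and $m$ negatives. Coordinate $j$ of a positive has law $\mathcal N(\mu_j+j^{-\alpha}v_j,\,j^{-\alpha})$. Let $\bar x^+$ and $\bar x^-$ be the two sample means, and put

$$
Y_j=j^{\alpha/2}(\bar x_j^+-\bar x_j^-),\qquad \theta_j=j^{-\alpha/2}v_j .
$$

This is Pinsker's model with $\varepsilon^2=1/n+1/m$, and the KL loss is $\|\hat\theta-\theta\|^2/2$. Applying Pinsker's estimator to each word gives the upper bound.

**Lower bound.** Restrict $\mu$ and all $v_w$ to their first $J$ coordinates. Give the $v_w$ independent least favorable priors for the corresponding truncated sequence models. Let $\mu\sim\mathcal N(0,\tau^2I_J)$, independently. Projecting estimates onto the parameter set does not increase the loss and makes it bounded.

For one word, $Y$ and the pooled sample mean, restricted to these coordinates, are sufficient. They are independent given $v$. As $\tau\to\infty$, the law of the pooled mean given $v$ becomes free of $v$ in total variation, uniformly over $\|v\|\le R$.

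A sparse estimator sees nothing else for that word. Its Bayes risk is therefore, in the limit, at least the minimax risk of the truncated sequence model. The same prior on $\mu$ serves every word, so these bounds add. Truncation changes the minimax squared error by at most $R^2J^{-\alpha}$, which vanishes as $J\to\infty$.

This proves the risk formula in Theorem 3. The statements about the optimal noise follow from Section C with $B=1$ and $\gamma=\alpha/(\alpha+1)$. ∎
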